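# Nonnegative Spectral Embeddings of Optimal Width for Gauge-Invariant Graph Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural operator should return nearly the same output on two samplings of one manifold. For the gauge-invariant attention block of GIST, Rigotti, Thumiger and Frick bound this mismatch by $\mathcal O(n^{-1/(m+4)})+\mathcal O(r^{-1/2})$, where $n$ is the coarser resolution, $m$ the dimension of the manifold and $r$ the width of the embedding. We keep the block and its continuum limit, and change how the embedding is computed. For rapidly decaying low-pass filters the bound becomes $\widetilde{\mathcal O}(n^{-2/(m+4)})+\mathcal O(r^{-1-3/m})$, uniformly over nodes and under non-uniform sampling. The construction uses $\mathcal O(r)$ applications of the filter and no eigenvectors of the graph. The exponent $1+3/m$ is optimal: on every closed manifold, no linear attention whose queries and keys are an embedding of width $r$ approaches this limit faster. The main tool is a theorem that factors certain matrices of rank $J$ exactly into $2J+\mathcal O(1)$ nonnegative rank-one terms. For the heat filter it also yields an isotropic random projection, with a different limit, for which $r^{-1/2}$ is replaced by $\exp(-cr^{2/m})$.

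## 1 Introduction

The Gauge-Invariant Spectral Transformer (GIST) [1] applies a spectral filter to $r$ random vectors and uses the resulting embedding as the queries and keys of ReLU linear attention [2]. Its main theorem ([1], Proposition 4.1 and Corollary A.8) bounds the difference between the outputs on two nested samplings by

$$\mathcal O(n^{-1/(m+4)})+\mathcal O(r^{-1/2}).$$

The second term persists under mesh refinement. Reducing it to $\zeta$ takes width $r\asymp\zeta^{-2}$, and every forward pass pays for that width.

**Two obstacles to a smaller width.** The first is an *approximation obstacle*. With Gaussian projections, the limiting attention kernel is an arc-cosine kernel [3]. It has a singularity of order $d(x,y)^3$ on the diagonal, however smooth the filter is. An entrywise error analysis charges this singularity to every pair of nodes, although only nearby pairs feel it.

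The second is a *positivity obstacle*. Queries and keys coincide and pass through a ReLU, so the block can only realize matrices $\Phi\Phi^\top$ with $\Phi\ge0$ entrywise. Such matrices are called completely positive. A low-rank approximation need not be completely positive. When it is, the number of columns required can be quadratic in its rank [4].

**Main contributions.** We interpolate the kernel from landmarks, which confines most of the error to a thin neighborhood of the diagonal. We then show that the interpolant has an exact nonnegative factorization of essentially twice its rank. This gives:

1. a mismatch bound $\widetilde{\mathcal O}(n^{-2/(m+4)})+\mathcal O(r^{-1-3/m})$ for the same block and the same limit operator, so that $r^{-1/2}$ becomes $r^{-5/2}$ on surfaces (Theorem 4.1);
2. a lower bound of order $r^{-1-3/m}$ on the distance to that limit, valid for every embedding of width $r$ (Theorem 4.2);
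3. for the heat filter, a mismatch bound $\widetilde{\mathcal O}(n^{-2/(m+4)})+\mathcal O(e^{-cr^{2/m}})$ inside the class of isotropic projections considered in [1] (Theorem 4.3).

## 2 Related works

**Convergence of graph Laplacians.** The first term in [1] comes from Calder and García Trillos [5]. García Trillos, Li and Venkatraman [6] reach the exponent $2/(m+4)$ for individual eigenpairs in $L^2$ and $H^1$ norms; see also [7, 8]. Dunson, Wu and Wu [9] treat heat kernels in the uniform norm, and Porras-Valenzuela et al. [10] use their results to study the transferability of graph transformers. We need the exponent of [6] uniformly over the rows of a whole filter, and we prove that version here.

**Features beyond Monte Carlo.** Quadrature rules and couplings reduce the error of random features [11–13]. For positive sums of $r$ ridge functions $|\langle\omega,\cdot\rangle|$ on the sphere $S^m$, the optimal approximation error is $r^{-1/2-3/(2m)}$. The lower bound is due to Bourgain, Lindenstrauss and Milman [14], and the upper bound to Matoušek [15] and Siegel [16]. Our exponent is twice as large, which is possible because our columns are not ridge functions. It matches the decay of the arc-cosine spectrum, which is known on spheres [17].

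**Low-rank kernels and attention.** Landmark approximations of softmax attention include [18, 19]. Our interpolant has the form used in structured kernel interpolation [20]. Its weights resemble those of locally linear embedding [21], and we analyze them by local polynomial reproduction [22]. Landmarks are chosen by farthest-point traversal [23]. Theorem 4.3 treats a leading subspace exactly and randomizes its complement, as in Hutch++ [24].

**Positioning.** Low-rank approximation produces signed factors, which the ReLU in the block would alter. The new ingredient is the exact nonnegative factorization of linear size (Proposition A.7). To our knowledge, the optimal dependence on the width had not been determined for this block.

## 3 Approach

### 3.1 Preliminaries

**Graphs.** Let $M\subset\mathbb R^D$ be a smooth, compact, connected manifold without boundary, of dimension $m\ge1$ and with geodesic distance $d$. Let $\mu$ be a probability measure on $M$ with a smooth positive density $\rho$. Draw $x_1,x_2,\dots$ independently from $\mu$, and let $\mu_n$ be the empirical measure of the first $n$ points. We use the bandwidth of [5]:

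$$\varepsilon=(\log n/n)^{1/(m+4)},\qquad \delta=\delta_n=\varepsilon^2 .$$

Fix a smooth $\eta:[0,\infty)\to[0,\infty)$ with $\eta(0)>0$ that vanishes on $[1,\infty)$. The edge weights and the graph Laplacian are

$$\eta_\varepsilon(x,y)=\varepsilon^{-m}\eta\big(|x-y|^2/\varepsilon^2\big),\qquad (L_nu)_i=\frac1{n\varepsilon^2}\sum_j\eta_\varepsilon(x_i,x_j)(u_i-u_j).$$

The limit operator is $\Delta u=-c_\eta\rho^{-1}\operatorname{div}(\rho^2\nabla u)$, with $c_\eta=\frac12\int_{\mathbb R^m}\eta(|y|^2)y_1^2\,dy$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\cdots$. Its eigenfunctions $\psi_1=1,\psi_2,\dots$ are orthonormal in $L^2(\mu)$.

**Filters.** We make two assumptions on the filter $f:[0,\infty)\to\mathbb R$.

- **(F1)** $f$ is Lipschitz, and $|f|+|f'|$ decays faster than every power.
- **(F2)** $f$ has no zero on $[0,\lambda_*]$, where $\lambda_*$ depends only on $M,\mu,\eta$ and is defined in Stage 2 of the proof.

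Heat filters $e^{-t\lambda}$ qualify, as do compactly supported Lipschitz filters with a wide enough pass band. Put

$$F=\sqrt n\,f(L_n),\quad K_n=FF^\top,\quad \Psi(x)=\big(f(\lambda_l)\psi_l(x)\big)_{l\ge1}\in\ell^2,\quad K(x,y)=\langle\Psi(x),\Psi(y)\rangle .$$

We write $F_i$ for the $i$-th row of $F$. The constants $c,C,n_0,r_0$ depend only on $M,\mu,\eta,f$.

**The attention block.** Given an embedding $\Phi\in\mathbb R^{n\times r}$ and a measurable input $v:M\to[-1,1]$, the block analyzed in [1] computes

$$e_{ij}=\langle(\Phi_i)_+,(\Phi_j)_+\rangle,\qquad \alpha_{ij}=\frac{e_{ij}}{\sum_le_{il}},\qquad o_i^n=\sum_j\alpha_{ij}v(x_j),$$

with $0/0=0$. Vector-valued inputs are handled one channel at a time. GIST takes $\Phi=FR$ with $\mathbb E RR^\top=I$. The factor $\sqrt n$ in $F$ cancels from $\alpha$.

**The continuum limit.** Let $\mathsf g$ be an isonormal Gaussian process on a Hilbert space, so that $\mathbb E\,\mathsf g(a)\mathsf g(b)=\langle a,b\rangle$. For vectors $a,b$ at angle $\vartheta$, Cho and Saul [3] computed

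$$\kappa(a,b):=\mathbb E\,[\mathsf g(a)_+\mathsf g(b)_+]=\frac{|a||b|}{2\pi}\big(\sin\vartheta+(\pi-\vartheta)\cos\vartheta\big).\tag{1}$$

Set $k(x,y)=\kappa(\Psi(x),\Psi(y))$, and define

$$\mathcal Av(x)=\frac{\int k(x,y)v(y)\,d\mu(y)}{\int k(x,y)\,d\mu(y)},\qquad \alpha^*_{ij}=\frac{k(x_i,x_j)}{\sum_lk(x_i,x_l)} .$$

GIST with Gaussian $R$ converges to $\mathcal A$ as $n,r\to\infty$ (Remark A.8).

### 3.2 Our approach: interpolate, then factor

**Landmarks.** Put

$$J=\min\{\lfloor r/4\rfloor,\lfloor\delta^{-m/(m+3)}\rfloor\},\qquad h=J^{-1/m}.$$

Starting from any node, repeatedly add the node that is farthest in hop distance from those already chosen. Stop at a set $Z$ of $J$ landmarks. Let $Z(i)$ consist of the landmarks within $C_1h/\varepsilon$ hops of node $i$, where $C_1$ is a large constant.

**Interpolation.** Row $i$ of $Q\in\mathbb R^{n\times J}$ is the vector $q$ that minimizes

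$$\Big|F_i-\sum_zq_zF_z\Big|^2+(h^{m+4}+\delta)^2|q|^2\tag{2}$$

among vectors supported on $Z(i)$ with $\sum_zq_z=1$. Let $G_{zz'}=\kappa(F_z,F_{z'})$ for $z,z'\in Z$. Our attention kernel is $QGQ^\top$.

**Nonnegative factorization.** We compute $\Phi\ge0$ with at most $r$ columns and $\Phi\Phi^\top=QGQ^\top$. The ReLU then acts as the identity. The factorization rests on the elementary identity

$$\tfrac12(b+a)(b+a)^\top+\tfrac12(b-a)(b-a)^\top=bb^\top+aa^\top ,$$

in which a positive column $b$ absorbs a signed column $a$ whenever $|a|\le b$. We show that a bounded number of positive columns can be split off and shared among all the signed ones.

The factorization is randomized, but its product is not. The attention weights depend only on the graph and the landmarks, so they are gauge-invariant.

**Complexity.** Both $Q$ and $G$ are determined by the landmark columns of $K_n$, since $K_n(i,i)$ is an additive constant in (2). These columns take $2J$ filter applications. The remaining work is $J$ breadth-first searches and an expected $\mathcal O(nr^2)$ real-arithmetic operations. All of it is done once per graph.

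## 4 Results

### 4.1 Theoretical guarantees: the improved mismatch bound

**Theorem 4.1** (Informal version of Theorem A.1). *With the embedding of Section 3.2, the outputs on nested samplings of sizes $n\le n'$ satisfy, with high probability,*

$$\max_{i\le n}|o_i^n-o_i^{n'}|\le C\big(\delta_n\log n+r^{-1-3/m}\big),\qquad \delta_n=(\log n/n)^{2/(m+4)} .$$

*Each output lies within the same distance of $\mathcal Av$.*

*Proof sketch.* Up to an isometry, the rows of $F$ lie within $C\delta$ of the smooth map $\Psi$. Consequently the weights (2) almost reproduce Taylor polynomials of degree $m+3$. The interpolation error for $k$ is then of order $h^3$ within distance $h$ of the diagonal, and it decays away from the diagonal. Averaging over a row gains a factor $h^m$, which gives $h^{m+3}=J^{-1-3/m}$. The factorization adds no error. The complete proof is in Appendix A.1.

A width of order $\zeta^{-m/(m+3)}$ therefore brings the second term down to $\zeta$, compared with $\zeta^{-2}$ in [1]. At that width, even the $nr^2$ preprocessing cost is of smaller order than the size $n\zeta^{-2}$ of the Gaussian embedding.

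### 4.2 Optimality of the width

An embedding of width $r$ produces an attention matrix of rank at most $r$. The next theorem uses only this fact, so it also covers signed features and distinct queries and keys.

**Theorem 4.2.** *Assume (F1) and (F2). Fix $r\ge1$, and let $n$ be large enough in terms of $r$. Let $\alpha$ be any random $n\times n$ matrix of rank at most $r$, which may depend on the sample but not on the input. Then there is a deterministic smooth $v$ with $|v|\le1$ such that*

$$\Big(\mathbb E\,\frac1n\sum_i\Big|\sum_j\alpha_{ij}v(x_j)-\mathcal Av(x_i)\Big|^2\Big)^{1/2}\ge c\,r^{-1-3/m}.$$

The proof is in Appendix A.2.

### 4.3 Isotropic projections for the heat filter

Theorem 4.1 preserves the limit $\mathcal A$ and gives up the condition $\mathbb ERR^\top=I$. For the heat filter one can make the opposite choice. The limiting attention kernel is then $K$ itself.

**Theorem 4.3.** *Let $f(\lambda)=e^{-t\lambda}$ with $t>0$, and let $n\ge n_0$ and $r\ge r_0$. There is a random $R\in\mathbb R^{n\times r}$ with $\mathbb E_RRR^\top=I$, built from at most $r/4$ eigenvectors of $L_n$, for which $\Phi=FR$ has the following property. For each input $v$, with probability at least $1-2n^{-2}$ over the sample,*

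$$\mathbb E_R\max_i\big|o_i^n-e^{-2t\Delta}v(x_i)\big|\le C\big(\delta_n+e^{-cr^{2/m}}\big).$$

*The mismatch between nested samplings is therefore of the same order. Moreover, Theorem 4.2 holds with $e^{-2t\Delta}$ in place of $\mathcal A$ and with lower bound $e^{-Cr^{2/m}}$.*

The proof is in Appendix A.3.

## 5 Conclusions

The term $r^{-1/2}$ in the mismatch bound for GIST comes from independent sampling of the embedding. The same block can approach the same limit at rate $r^{-1-3/m}$, and no embedding does better. Requiring queries and keys to be equal and nonnegative costs asymptotically only a constant factor in width.

**Limitations and future work.** The results concern one block with a fixed embedding and ReLU threshold zero, and we report no experiments. The threshold $r_0$ may be large, and the tuning constants of the algorithm depend on the manifold, the density and the filter. Our filter class is narrower than the one stated in [1] and omits the FastRP filter, although some restriction is necessary (Remark A.9). The lower bounds concern the distance to a prescribed limit, which the mismatch between two meshes can undercut. We do not claim that the exponent of $n$ is optimal.

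## References

[1] M. Rigotti, N. Thumiger, T. Frick. GIST: Gauge-invariant spectral transformers for scalable graph neural operators. arXiv:2603.16849.

[2] A. Katharopoulos, A. Vyas, N. Pappas, F. Fleuret. Transformers are RNNs. ICML, 2020.

[3] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.

[4] F. Barioli, A. Berman. The maximal cp-rank of rank $k$ completely positive matrices. *Linear Algebra Appl.* 363, 2003.

[5] J. Calder, N. García Trillos. Improved spectral convergence rates for graph Laplacians on $\varepsilon$-graphs and $k$-NN graphs. arXiv:1910.13476.

[6] N. García Trillos, C. Li, R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171.

[7] X. Cheng, N. Wu. Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation. arXiv:2101.09875.

[8] E. Bae, W. Polonik. First-order asymptotic expansions for spectral convergence of normalized graph Laplacians constructed from samples on manifolds. arXiv:2611.13623.

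[9] D. Dunson, H.-T. Wu, N. Wu. Spectral convergence of graph Laplacian and heat kernel reconstruction in $L^\infty$ from random samples. arXiv:1912.05680.

[10] J. Porras-Valenzuela, Z. Wang, T. Shang, Y. Wang, A. Ribeiro. Size-transferability of graph transformers with convolutional positional encodings. arXiv:2602.15239.

[11] M. Munkhoeva, Y. Kapushev, E. Burnaev, I. Oseledets. Quadrature-based features for kernel approximation. arXiv:1802.03832.

[12] I. Reid, S. Markou, K. Choromanski, R. Turner, A. Weller. Variance-reducing couplings for random features. arXiv:2405.16541.

[13] A. Cloninger, Q. T. Le Gia, H. N. Mhaskar. Spectral bounds for kernel quadrature. arXiv:2609.00553.

[14] J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. *Acta Math.* 162, 1989.

[15] J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.* 177, 1996.

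[16] J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

[17] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR* 18, 2017.

[18] Y. Xiong et al. Nyströmformer. AAAI, 2021.

[19] T. Schröder, L. Mackey. WildCat: Near-linear attention in theory and practice. arXiv:2602.10056.

[20] A. G. Wilson, H. Nickisch. Kernel interpolation for scalable structured Gaussian processes. ICML, 2015.

[21] S. Roweis, L. Saul. Nonlinear dimensionality reduction by locally linear embedding. *Science* 290, 2000.

[22] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[23] T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38, 1985.

[24] R. Meyer, C. Musco, C. Musco, D. Woodruff. Hutch++: Optimal stochastic trace estimation. SOSA, 2021.

[25] R. Coifman, S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21, 2006.

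[26] D. Burago, S. Ivanov, Y. Kurylev. A graph discretization of the Laplace–Beltrami operator. *J. Spectr. Theory* 4, 2014.

[27] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proofs

### A.1 Proof of Theorem 4.1

**Theorem A.1** (Full statement). *Assume (F1) and (F2), and let $n\ge n_0$ and $r\ge r_0$. Put $\mathcal E=\delta_n\log n+r^{-1-3/m}$. There is an event $\Omega_n$ of probability at least $1-n^{-2}$, not depending on $r$, such that the following hold.*

*(i) (Realizability.) On $\Omega_n$, Algorithm 1 returns a nonnegative $\Phi\in\mathbb R^{n\times r}$ with $\Phi\Phi^\top=QGQ^\top$.*

*(ii) (Attention weights.) On $\Omega_n$, $\ \max_i\sum_j|\alpha_{ij}-\alpha^*_{ij}|\le C\mathcal E$.*

*(iii) (Outputs.) For each input $v$, with probability at least $1-2n^{-2}$, we have $\max_i|o_i^n-\mathcal Av(x_i)|\le C\mathcal E$. For each $n'\ge n$, with probability at least $1-4n^{-2}$, we have $\max_{i\le n}|o_i^n-o_i^{n'}|\le2C\mathcal E$.*

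The proof has three stages, which treat the graph filter, the interpolant and the factorization.

#### A.1.1 Stage 1: uniform convergence of the filter

Fix $c_1\in(0,1]$ such that $\eta(s^2)\ge\eta(0)/2$ for $s\le c_1$. Let $\mathcal H=\ell^2\oplus\ell^2$, and regard $\Psi$ as taking values in the first summand.

**Proposition A.2.** *For $n\ge n_0$ there is an event $\Omega_n$ of probability at least $1-n^{-2}$ on which:*

*(a) $cs^m\le\mu_n(B(x,s))\le Cs^m$ for all $x\in M$ and $c_1\varepsilon/16\le s\le\operatorname{diam}M$;*

*(b) for each $f$ satisfying (F1), there is a linear isometry $\iota:\mathbb R^n\to\mathcal H$ with $\max_i|\iota F_i-\Psi(x_i)|\le C\delta$.*

Part (a) follows from Chernoff's inequality on a net of centers and dyadic radii, because $n\varepsilon^m/\log n\to\infty$. Part (b) needs two lemmas.

We identify a function on $M$ with its restriction to the nodes whenever a graph operator acts on it. On $\mathbb R^n$ we use $\langle u,u'\rangle_n=\frac1n\sum_iu_iu_i'$, with norm $\|\cdot\|_2$. Thus $\|A\|_{2\to\infty}$ is the largest Euclidean norm of a row of $\sqrt nA$.

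Put $T_n=(1+L_n)^{-1}$ and $\nu_l=(1+\lambda_l)^{-1}$. The matrix $T_n$ is symmetric. It contracts $\|\cdot\|_2$ and, by the maximum principle, $\|\cdot\|_\infty$. Weyl's law gives $\nu_l\asymp l^{-2/m}$. By elliptic regularity, each $C^j$ norm of $\psi_l$ grows at most polynomially in $l$.

**Lemma A.3** (Consistency). *There is an exponent $a$, with $\|\psi_l\|_\infty\le Cl^a$, such that with probability at least $1-n^{-2}/2$, for all $l,l'$,*

$$|\langle\psi_l,\psi_{l'}\rangle_n-\mathbf 1_{l=l'}|\le C\delta(ll')^a,\qquad \|T_n\psi_l-\nu_l\psi_l\|_\infty\le C\delta l^a.\tag{3}$$

*Proof.* Since $n\delta\ge1$, both bounds are trivial for indices above $n$ once $a$ is large. For the other indices, the first bound follows from Hoeffding's inequality. We prove the second. Each union bound below is over polynomially many events, and constants are chosen so that it fails with probability at most $n^{-3}$.

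*Step 1: local fluctuations.* Let $\|u\|_\varepsilon=\sum_{j\le m+1}\varepsilon^j\|\nabla^ju\|_\infty$. We claim that, simultaneously for all smooth $u$ supported in a ball of radius $2\varepsilon$,

$$\Big|\int u\,d(\mu_n-\mu)\Big|\le C\varepsilon^{m+2}\|u\|_\varepsilon.\tag{4}$$

Each such ball lies in the interior of one of $\mathcal O(\varepsilon^{-m})$ fixed normal-coordinate cubes of side $8\varepsilon$. Expand $u$ in a Fourier series on that cube. The coefficient at $\xi\in\mathbb Z^m$ is at most $C\|u\|_\varepsilon(1+|\xi|)^{-m-1}$.

By Bernstein's inequality, every mode with $|\xi|\le n$, restricted to its cube, has empirical error at most $C(\varepsilon^m\log n/n)^{1/2}=C\varepsilon^{m+2}$. The remaining coefficients sum to at most $C\|u\|_\varepsilon/n$. This proves (4).

For a signed measure $\sigma$, let $L_\sigma u(x)=\varepsilon^{-2}\int\eta_\varepsilon(x,y)(u(x)-u(y))\,d\sigma(y)$. Then $L_{\mu_n}$ restricts to $L_n$ on the nodes. Put $\mathcal D=L_{\mu_n-\mu}$. Applying (4) in $y$ to the integrand and to its first $m+1$ derivatives in $x$ gives

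$$\|\mathcal Du\|_\varepsilon\le C\|u\|_\varepsilon\quad\text{for all smooth }u.\tag{5}$$

We also use the standard bias bound $\|L_\mu u-\Delta u\|_\infty\le C\varepsilon^2\|u\|_{C^4}$ (cf. [25]). To verify it, substitute $y=\exp_x(\varepsilon z)$. Then $\varepsilon^2L_\mu u(x)$ is an even function of $\varepsilon$, and its Taylor expansion begins with $\varepsilon^2\Delta u(x)$.

*Step 2: a corrector.* Let $u=\psi_l$ with $l\le n$, and let $N=\|u\|_{C^{m+4}}$. The operator $T_\mu=(1+L_\mu)^{-1}$ is self-adjoint on $L^2(\mu)$, and it contracts both $L^2(\mu)$ and $C(M)$. Put $\zeta=T_\mu\mathcal Du$, and let $W$ be the integral operator with kernel $\eta_\varepsilon$ with respect to $\mu$. Then

$$\zeta=\frac{\varepsilon^2\mathcal Du+W\zeta}{\varepsilon^2+W1}.$$

Here $W1\ge c$, and $\|Wg\|_\varepsilon\le C\|g\|_\infty$ for every bounded $g$. Use the identity first in the uniform norm and then in $\|\cdot\|_\varepsilon$. With (5), this gives

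$$\|\zeta\|_\varepsilon\le C(\varepsilon^2N+\|W\zeta\|_\infty).\tag{6}$$

*Step 3: the size of the corrector.* Let $\Gamma=T_\mu\eta_\varepsilon(x,\cdot)$, which is deterministic. It satisfies $\|\Gamma\|_\infty\le C\varepsilon^{-m}$ and

$$\|\Gamma\|_{L^2(\mu)}^2+\langle\Gamma,L_\mu\Gamma\rangle=\langle\Gamma,\eta_\varepsilon(x,\cdot)\rangle\le C\varepsilon^{-m}.$$

By self-adjointness, $W\zeta(x)=\langle\Gamma,\mathcal Du\rangle=\int b\,d(\mu_n-\mu)$, where

$$b(z)=\varepsilon^{-2}\!\int\eta_\varepsilon(y,z)(\Gamma(y)-\Gamma(z))(u(y)-u(z))\,d\mu(y)-\Gamma(z)L_\mu u(z).$$

Cauchy–Schwarz and the preceding energy bound give $\|b\|_{L^2(\mu)}\le C\varepsilon^{-m/2}N$. Also $\|b\|_\infty\le C\varepsilon^{-m-1}N$. Bernstein's inequality yields $|W\zeta(x)|\le C(\varepsilon^2+\varepsilon^3)N$ for all $l\le n$ and all $x$ in an $\varepsilon^3$-net. This extends to all of $M$, since

$$\|\nabla W\zeta\|_\infty\le C\varepsilon^{-1}\|\mathcal Du\|_\infty\le C\varepsilon^{-1}N.$$

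By (6), $\|\zeta\|_\varepsilon\le C\delta N$. Finally, by (5) and the bias bound,

$$(1+L_{\mu_n})(u-\zeta)=(1+L_\mu)u-\mathcal D\zeta=\nu_l^{-1}u+\mathcal O(\delta N)$$

uniformly on $M$. Restricting to the nodes and applying $\nu_lT_n$ proves (3). ∎

The next lemma adapts the interpolation argument of [26].

**Lemma A.4** (Smoothing). *Assume Proposition A.2(a), and let $\varepsilon\le s\le c$. If $\|u\|_2\le1$ and $\langle u,L_nu\rangle_n\le1$, there is a smooth $U$ on $M$ with $\|u-U\|_2\le Cs$ and $\|U\|_{C^j}\le C_js^{-m-j}$ for all $j$.*

*Proof.* Take the Voronoi cells of a maximal $c_1\varepsilon/8$-separated subset of $M$. Each cell has diameter at most $c_1\varepsilon/4$ and contains $\asymp n\varepsilon^m$ nodes. Divide each cell into pieces of equal volume, one for each of its nodes. Each piece has volume $\asymp1/n$. Let $\bar u$ equal $u_i$ on the piece of node $i$, and put

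$$\Theta(t)=\int_M\ \operatorname*{avg}_{\xi\in T_xM,\ |\xi|\le t}\big(\bar u(\exp_x\xi)-\bar u(x)\big)^2dx .$$

For $t=c_1\varepsilon/2$, only pairs of nodes at distance at most $c_1\varepsilon$ contribute. Hence $\Theta(t)\le C\varepsilon^2\langle u,L_nu\rangle_n\le C\varepsilon^2$.

Cutting a geodesic into $j$ equal parts gives $\Theta(jt)\le j^2\Theta(t)$, because the geodesic flow preserves Liouville measure. Taking $j=\lceil3s/t\rceil$, we obtain $\Theta(3s)\le Cs^2$.

Let $U(x)=\int\eta_s(x,y)\bar u(y)\,dy\big/\int\eta_s(x,y)\,dy$. Jensen's inequality on each piece gives $\|u-U\|_2^2\le C\Theta(3s)$. The derivative bounds follow from $\|\bar u\|_{L^1}\le C$. ∎

*Proof of Proposition A.2(b).* Let $\Omega_n$ be the event that (a) and (3) hold. For a function $g$ on $[0,1]$, define

$$S[g]u=\sum_lg(\nu_l)\langle\psi_l,u\rangle_n\psi_l .$$

Fix an integer $N$ with $\sum_l\nu_l^Nl^{2a}<\infty$. Put $A=T_n^N$, $B=S[t^N]$ and $E=A-B$. These matrices are symmetric and have bounded operator norms.

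By (3) and telescoping, $\|A^j\psi_l-\nu_l^{Nj}\psi_l\|_\infty\le C_j\delta l^a$ and $\|E\psi_l\|_\infty\le C\delta l^a$. Summing over $l$ gives

$$\|EB\|_{2\to\infty}+\|BE\|_{2\to\infty}+\|A^jB-S[t^{N(j+1)}]\|_{2\to\infty}\le C_j\delta.\tag{7}$$

Expanding a smooth $U$ in eigenfunctions also gives $\|EU\|_\infty\le C\delta\|U\|_{C^b}$, for a fixed integer $b$.

*A weak bound on $E$.* Let $\|u\|_2\le1$. Apply Lemma A.4 to $Au$ with $s=\delta^{1/(m+b+1)}\ge\varepsilon$. Then

$$\|E^2u\|_2=\|E(Au-U)+EU-EBu\|_2\le C(s+\delta s^{-m-b}+\delta)\le Cs .$$

So $\|E\|_{2\to2}\le Cn^{-c}$. For a large fixed $p$ it follows that $\|E^p\|_{2\to\infty}\le\sqrt n\,\|E\|_{2\to2}^p\le C\delta$.

*Recovering the rate.* In the telescoping identity

$$A^p=E^p+\sum_{j=0}^{p-1}A^{p-1-j}BE^j,$$

every summand with $j\ge1$ contains $BE$, and $A$ contracts the uniform norm. Hence (7) gives $\|A^p-S[t^{Np}]\|_{2\to\infty}\le C\delta$.

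By (F1), $f(\lambda)=t^{Np}g(t)$ with $t=(1+\lambda)^{-1}$ and $g$ Lipschitz on $[0,1]$. The spectral theorem gives

$$\|(g(T_n)-g(\nu_l))\psi_l\|_2\le\operatorname{Lip}(g)\,\|(T_n-\nu_l)\psi_l\|_2\le C\delta l^a .$$

Therefore $f(L_n)=A^pg(T_n)$ is within $C\delta$ of $S[t^{Np}]g(T_n)$, and so of $S[t^{Np}g]$, in the norm $2\to\infty$. Writing $\omega_l=n^{-1/2}(\psi_l(x_j))_{j\le n}$, this says

$$\max_i\Big|F_i-\sum_lf(\lambda_l)\psi_l(x_i)\,\omega_l\Big|\le C\delta.\tag{8}$$

*The isometry.* By (3), the Gram matrix of $\omega_1,\dots,\omega_l$ is within $\theta_l=C\delta l^{2a+1}$ of the identity in operator norm. While $\theta_l\le1/4$, Gram–Schmidt gives orthonormal vectors $\tilde\omega_l$ with $|\tilde\omega_l-\omega_l|\le C\theta_l$. For larger $l$, take the $\tilde\omega_l$ orthonormal in an auxiliary space orthogonal to $\mathbb R^n$.

In both cases $|\tilde\omega_l-\omega_l|\le C\delta l^{3a+1}$. By (F1), (8) remains true with $\tilde\omega_l$ in place of $\omega_l$. Now map the $\tilde\omega_l$ to the standard basis of the first summand of $\mathcal H$, and map their orthogonal complement isometrically into the second. ∎

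From here on we work on $\Omega_n$ and write $\phi_i=\iota F_i$.

#### A.1.2 Stage 2: interpolation of the attention kernel

Let $\mathcal V=\operatorname{span}\{\psi_l:\lambda_l\le\lambda_*\}$. Choose $\lambda_*$ so that $\mathcal V$ contains the coordinates of an embedding of $M$ and realizes every jet of order $m+3$ at every point.

Such a $\lambda_*$ exists. Ambient polynomials of degree at most $m+3$ have both properties, and both properties survive small $C^{m+3}$ perturbations of a basis. Finite sums of eigenfunctions are dense in $C^{m+3}(M)$. By compactness, each jet is realized with coefficients at most $C$ times its norm.

**Lemma A.5** (Structure of the kernel). *The kernel $k$ is strictly positive and has the form $k=\frac12K+b\,\sigma^{3/2}$. Here $b>0$ and $\sigma$ are smooth on $M\times M$, and $\sigma(x,y)\asymp d(x,y)^2$. For $x\ne y$,*

$$|\nabla_x^jk(x,y)|\le C_j\big(1+d(x,y)^{3-j}\big),\tag{9}$$

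*and $k(\cdot,y)$ is bounded in $C^{2,1}$, uniformly in $y$.*

*Proof.* By (F1) and (F2), $\Psi$ is a smooth embedding whose first coordinate is the nonzero constant $f(0)$. So $\bar\Psi=\Psi/|\Psi|$ embeds $M$ in an open hemisphere. The angle $\vartheta$ between $\Psi(x)$ and $\Psi(y)$ thus stays away from $\pi$, and $k>0$ by (1). Moreover,

$$\sigma:=1-\cos\vartheta=\tfrac12|\bar\Psi(x)-\bar\Psi(y)|^2\asymp d(x,y)^2.$$

The function $(\sin\vartheta-\vartheta\cos\vartheta)/\vartheta^3$ is analytic in $\vartheta^2$ and positive on $[0,\pi)$. The function $\vartheta^2/\sigma$ is positive and analytic in $\sigma\in[0,2)$. With (1), this gives the decomposition.

Since $|\nabla_x^j\sigma|\le C_jd^{2-j}$ for all $j$, the chain rule gives $|\nabla_x^j\sigma^{3/2}|\le C_jd^{3-j}$. The remaining claims follow. ∎

**Lemma A.6** (Interpolation error). *Each $Z(i)$ is nonempty, has at most $C$ elements and lies within distance $Ch$ of $x_i$. Moreover $\sum_z|Q_{iz}|\le C$, and*

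$$\max_i\frac1n\sum_j\big|(QGQ^\top)_{ij}-k(x_i,x_j)\big|\le C\big(h^{m+3}+\delta\log n\big).$$

*Proof.* Note that $h\ge\delta^{1/(m+3)}\ge\sqrt\varepsilon$, and that $h$ is small when $r_0$ and $n_0$ are large.

*Step 1: the landmarks.* Let $d_{\mathrm{hop}}$ denote hop distance. Edges have geodesic length at most $2\varepsilon$. By Proposition A.2(a), any geodesic can be followed by edges in steps of length $c_1\varepsilon/2$. Hence

$$c\,d(x_i,x_j)\le\varepsilon\,d_{\mathrm{hop}}(i,j)\le C(d(x_i,x_j)+\varepsilon).$$

Let $H$ be the covering radius of $Z$ in hops. By construction, the landmarks are pairwise at least $H$ hops apart. The covering and packing volume bounds give $\varepsilon H\asymp h$. Thus the landmarks are $ch$-separated and $Ch$-dense in $M$. This proves the claims about $Z(i)$.

*Step 2: the weights.* Fix a finite subset of $\mathbb R^m$ that is unisolvent for polynomials of degree at most $m+3$. Its Lagrange weights at the origin stay bounded under small perturbations of the points. Place a copy, scaled by a large multiple of $h$, in normal coordinates at $x_i$. Then move each point to its nearest landmark.

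If $C_1$ is large, this gives a bounded vector $q$, supported on $Z(i)$, that reproduces these polynomials at $x_i$. Taylor's theorem for $\Psi$ and Proposition A.2(b) bound the value of (2) at $q$ by $C(h^{m+4}+\delta)^2$. The minimizer does at least as well, so

$$\sum_z|Q_{iz}|\le C,\qquad\Big|\Psi(x_i)-\sum_zQ_{iz}\Psi(x_z)\Big|\le C(h^{m+4}+\delta).\tag{10}$$

By (F2), the second bound also holds for each basis function $\psi_l$ of $\mathcal V$ in place of $\Psi$.

*Step 3: one variable.* Let $B$ be a ball of radius $Ch$ about $x_i$ that contains $Z(i)$. For $w\in C^{j-1,1}(B)$ with $1\le j\le m+4$, let $|w|_j$ be the largest essential supremum on $B$ of its derivatives of order at most $j$.

Choose $p\in\mathcal V$ with the same jet of order $j-1$ at $x_i$ as $w$, and with coefficients at most $C|w|_{j-1}$. Then $|w-p|\le Ch^j|w|_j$ on $B$. Applying (10) to $p$ gives

$$\Big|w(x_i)-\sum_zQ_{iz}w(x_z)\Big|\le C\big(h^j|w|_j+\delta|w|_{j-1}\big).$$

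Take $w=k(\cdot,y)$. Use $j=3$ if $d(x_i,y)$ is at most twice the radius of $B$, and $j=m+4$ otherwise. By Lemma A.5,

$$\Big|k(x_i,y)-\sum_zQ_{iz}k(x_z,y)\Big|\le C\,\Xi(d(x_i,y)),\qquad \Xi(s)=\frac{h^{m+4}}{(h+s)^{m+1}}+\frac{\delta}{(h+s)^m}.\tag{11}$$

*Step 4: both variables.* Write

$$\begin{aligned}k(x_i,x_j)-\sum_{z,z'}Q_{iz}Q_{jz'}k(x_z,x_{z'})={}&\Big[k(x_i,x_j)-\sum_zQ_{iz}k(x_z,x_j)\Big]\\&+\sum_zQ_{iz}\Big[k(x_z,x_j)-\sum_{z'}Q_{jz'}k(x_z,x_{z'})\Big].\end{aligned}$$

Shifting $s$ by $\mathcal O(h)$ changes $\Xi(s)$ by a bounded factor. By (11) and the symmetry of $k$, the expression is at most $C\,\Xi(d(x_i,x_j))$ in absolute value.

The map $a\mapsto\mathsf g(a)_+$ is $1$-Lipschitz into $L^2$. So Proposition A.2(b) gives

$$|\kappa(F_i,F_j)-k(x_i,x_j)|\le C\delta\quad\text{for all }i,j.\tag{12}$$

Replacing $k(x_z,x_{z'})$ by $G_{zz'}$ therefore costs at most $C\delta$ per entry. Finally, Proposition A.2(a) on dyadic annuli gives

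$$\int\Xi(d(x_i,y))\,d\mu_n(y)\le C\big(h^{m+3}+\delta\log(1/h)\big).\qquad∎$$

#### A.1.3 Stage 3: exact nonnegative factorization

For a finite family $(t_i)$ in a Hilbert space, put $\mathsf w(t_i)=(\mathbb E\max_i\mathsf g(t_i)^2)^{1/2}$. This quantity satisfies the triangle inequality. We use three standard facts about it (see [27], Chapters 7 and 8).

- **(W1)** For $N$ vectors, $\max_i|t_i|\le\mathsf w(t_i)\le C\sqrt{\log(1+N)}\,\max_i|t_i|$.
- **(W2)** $\mathsf w(Bt_i)\le\mathsf w(t_i)$ for every linear contraction $B$.
- **(W3)** If $|t_i|\le\theta\le\frac12$ and $|t_i-t_j|\le L\,d(y_i,y_j)$ for some $y_i\in M$, then $\mathsf w(t_i)\le C_{M,L}\,\theta\sqrt{\log(1/\theta)}$.

Fact (W3) is Dudley's inequality, since the covering numbers at scale $s$ are $\mathcal O(s^{-m})$.

**Proposition A.7** (Nonnegative factorization). *Let $\mathcal X$ be a probability space, and let $x\mapsto u_x\in L^2(\mathcal X)$ be Lipschitz on $M$. Suppose $u_x\ge c_0\mathbf 1_E$ for all $x$, where $c_0>0$ and $\Pr(E)>0$. Then there are $\tau>0$ and $P\in\mathbb N$, depending only on $u$, with the following property.*

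*Let $U_1,\dots,U_n$ lie in a Hilbert space containing $L^2(\mathcal X)$ and span at most $J\le n$ dimensions. Suppose that $\mathsf w(U_i-u_{y_i})\le\tau$ for some $y_i\in M$. Then their Gram matrix equals $\Phi\Phi^\top$, where $\Phi\ge0$ has at most $2(J+P)$ columns. Given $V\in\mathbb R^{n\times J}$ such that $VV^\top$ is this Gram matrix, $\Phi$ can be found in an expected $\mathcal O(nJ^2)$ operations.*

*Proof.* Put $\beta=c_0\sqrt{\Pr(E)}$. Fix $\theta>0$ so small that the bound in (W3), at radius $3\theta$ and with the Lipschitz constant of $u$, is at most $\beta/8$.

*Step 1: positive directions.* The set $\{u_x\}$ is compact in $L^2(\mathcal X)$. Approximate a finite net of it by simple functions. This gives a finite partition of $\mathcal X$, refining $\{E,E^c\}$, whose indicators span a space at distance less than $\theta$ from every $u_x$.

Let $\chi_1,\dots,\chi_P$ be the normalized indicators of the cells of positive probability, and put $\beta_p=\min_x\langle u_x,\chi_p\rangle\ge0$. The cells inside $E$ give $\sum_p\beta_p^2\ge\beta^2$, however fine the partition is. We may assume $\beta_1>0$.

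For each $p$ with $\beta_p=0$ in turn, replace $(\chi_1,\chi_p)$ by

$$(\chi_1\cos s-\chi_p\sin s,\ \ \chi_1\sin s+\chi_p\cos s)$$

with $s>0$ small, and recompute the $\beta_p$. The family stays orthonormal and keeps its span. At the end,

$$\beta_p>0\ \text{ for all }p,\qquad\sum_p\beta_p^2>\frac{\beta^2}2,\qquad|u_x|^2-\sum_p\langle u_x,\chi_p\rangle^2<\theta^2\ \text{ for all }x.\tag{13}$$

*Step 2: finding such directions from $V$.* Call a family $\chi_1',\dots,\chi_P'$ *Bessel* if $\sum_p\chi_p'\otimes\chi_p'\preceq I$. Call a Bessel family *admissible* if, with $\beta_p'=\min_i\langle U_i,\chi_p'\rangle$,

$$\beta_p'>0\ \text{ for all }p,\qquad\sum_p\beta_p'^2\ge\frac{\beta^2}4,\qquad|U_i|^2-\sum_p\langle U_i,\chi_p'\rangle^2\le4\theta^2\ \text{ for all }i.\tag{14}$$

By (W1), $|U_i-u_{y_i}|\le\tau$. Greedily select a maximal $3\tau$-separated subset of the $U_i$, and let $\mathcal T$ be its span. The corresponding $u_{y_i}$ are $\tau$-separated in a fixed compact set. So $\dim\mathcal T$ is bounded in terms of $u$ and $\tau$.

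Every $U_i$ is within $3\tau$ of $\mathcal T$. The projections of the $\chi_p$ onto $\mathcal T$ therefore form a Bessel family whose inner products with $U_i$ are within $4\tau$ of $\langle u_{y_i},\chi_p\rangle$. A $\tau$-net of the Bessel families in $\mathcal T$ has bounded size. It contains a family for which this error is at most $(4+\max_i|U_i|)\tau$.

Now fix $\tau\le\min(\theta,\beta/8)$ so small that (13) forces this family to be admissible. This choice depends only on $u$. Identifying the $U_i$ with the rows of $V$, we find an admissible family by testing every member of the net, at cost $\mathcal O(nJ)$.

*Step 3: flattening the remainder.* For an admissible family, put

$$b_p=(\langle U_i,\chi_p'\rangle)_{i\le n},\qquad B=\Big(I-\sum_p\chi_p'\otimes\chi_p'\Big)^{1/2}.$$

Then $VV^\top=\sum_pb_pb_p^\top+AA^\top$, where $A\in\mathbb R^{n\times J}$ and $AA^\top$ is the Gram matrix of the $BU_i$. By (14), $|Bu_{y_i}|\le2\theta+\tau\le3\theta$. So (W2) and (W3) give

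$$\mathsf w(BU_i)\le\mathsf w(Bu_{y_i})+\tau\le\beta/4 .$$

Let $O$ be a uniformly random $J\times J$ orthogonal matrix, and let $a_1,\dots,a_J$ be the columns of $AO$. A standard Gaussian $\gamma\in\mathbb R^J$ has a uniform direction independent of its length, and $\mathbb E|\gamma|^2=J$. Hence

$$\mathbb E\sum_s\|a_s\|_\infty^2=\mathbb E\|A\gamma\|_\infty^2=\mathsf w(BU_i)^2\le\beta^2/16 .$$

By Markov's inequality and (14), with probability at least $3/4$,

$$\sum_s\|a_s\|_\infty^2\le\sum_p\beta_p'^2 .\tag{15}$$

Resample $O$ until (15) holds, and discard any zero columns. If none remain, the $b_p$ already give the factorization.

*Step 4: absorbing the remainder.* Define probability vectors $\pi_p\propto\beta_p'^2$ and $\pi'_s\propto\|a_s\|_\infty^2$. Cut $[0,1]$ into consecutive intervals of lengths $\pi_p$, and separately into consecutive intervals of lengths $\pi_s'$. Let $\pi_{ps}$ be the length of the intersection of the $p$-th and $s$-th intervals. At most $J+P$ of these numbers are nonzero. For each of them, form the two columns

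$$\sqrt{\frac{\pi_{ps}}2}\,\Big(\frac{b_p}{\sqrt{\pi_p}}\pm\frac{a_s}{\sqrt{\pi'_s}}\Big).\tag{16}$$

Every entry of $b_p/\sqrt{\pi_p}$ is at least $(\sum_p\beta_p'^2)^{1/2}$. Every entry of $a_s/\sqrt{\pi_s'}$ has absolute value at most $(\sum_s\|a_s\|_\infty^2)^{1/2}$. So the columns are nonnegative by (15). Their outer products sum to $\sum_pb_pb_p^\top+\sum_sa_sa_s^\top=VV^\top$. ∎

#### A.1.4 From kernel error to output mismatch

*Proof of Theorem A.1.* (i) Let $\mathcal X$ carry an isonormal process $\mathsf g$ on $\mathcal H$, and put $u_x=\mathsf g(\Psi(x))_+$. This map is Lipschitz and does not depend on $n$. We can write $\mathsf g(\Psi(x))=\sum_lf(\lambda_l)\psi_l(x)\gamma_l$ with independent standard Gaussians $\gamma_l$. Thus $u_x\ge\mathbf 1_E$ for

$$E=\Big\{f(0)\gamma_1\ge1+\sum_{l\ge2}|f(\lambda_l)|\,\|\psi_l\|_\infty|\gamma_l|\Big\}.$$

The series is almost surely finite and independent of $\gamma_1$, so $\Pr(E)>0$.

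Put $U_i=\sum_zQ_{iz}\,\mathsf g(\phi_z)_+$. These vectors span at most $J$ dimensions and have Gram matrix $QGQ^\top$. Let $y_i$ be the position of any landmark in $Z(i)$. The rows of $Q$ sum to one, so

$$U_i-u_{y_i}=\sum_zQ_{iz}\big(\mathsf g(\phi_z)_+-u_{y_i}\big).$$

As $i$ varies, at most $J^2$ different vectors appear in the parentheses with a nonzero coefficient. Each has norm at most $C(h+\delta)\le Ch$. By (10) and (W1),

$$\mathsf w(U_i-u_{y_i})\le CJ^{-1/m}\sqrt{\log J}.$$

This is at most $\tau$ when $r_0$ and $n_0$ are large. Proposition A.7 applies, and $2(J+P)\le r$ once $r\ge4P$. We pad $\Phi$ with zero columns.

(ii) By (i), $e_{ij}=(QGQ^\top)_{ij}$. For any nonnegative weights $e_{ij}$, normalizing the rows gives

$$\sum_j|\alpha_{ij}-\alpha_{ij}^*|\le\frac{2\sum_j|e_{ij}-k(x_i,x_j)|}{\sum_jk(x_i,x_j)}.\tag{17}$$

The denominator is at least $n\min k$, and $\min k>0$. Now use Lemma A.6 together with $h^{m+3}\le C(r^{-1-3/m}+\delta)$.

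(iii) Condition on $x_i$, and apply Hoeffding's inequality to the numerator and the denominator of $\sum_j\alpha^*_{ij}v(x_j)$. A union bound over $i$ gives, with probability at least $1-n^{-2}$,

$$\max_i\Big|\sum_j\alpha_{ij}^*v(x_j)-\mathcal Av(x_i)\Big|\le C\sqrt{\log n/n}\le C\delta.\tag{18}$$

With (ii), this proves the first claim. Apply it at $n$ and at $n'$. Since $\delta_n\log n$ decreases for $n\ge n_0$, the triangle inequality proves the second. ∎

**Remark A.8** (The original embedding). Let $R$ have independent $N(0,1/r)$ entries. On $\Omega_n$, each $e_{ij}$ then has mean $\kappa(F_i,F_j)$ and variance at most $C/r$. By (12), (17) and (18), the root-mean-square error relative to $\mathcal Av$ at each node is at most $C(\delta_n+r^{-1/2})$. So the improved first term also holds for unmodified GIST.

**Remark A.9** (Decay of the filter). The trace-class condition in Corollary A.3 of [1] does not ensure convergence of $K_n$ on these graphs. The filter with $f(\lambda)^2=(1+\lambda)^{-m/2-1}$ is trace-class. However, $\|L_n\|\le C\varepsilon^{-2}$ on $\Omega_n$, so

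$$\frac1n\sum_iK_n(i,i)=\operatorname{tr}f(L_n)^2\ge cn\varepsilon^{m+2}\to\infty .$$

### A.2 Proof of Theorem 4.2

**Lemma A.10** (Rank obstruction). *Let $\mathcal B$ be a linear operator on $C(M)$. Suppose that smooth functions $v_1,\dots,v_{2r}$ satisfy $\sum_j|v_j|\le1$ and $\|\mathcal B\sum_ja_jv_j\|_{L^2(\mu)}\ge s|a|$ for all $a\in\mathbb R^{2r}$, where $s>0$. Then Theorem 4.2 holds for $\mathcal B$, with lower bound $s\sqrt{r/8}$.*

*Proof.* Define $n\times2r$ matrices by $X_{ij}=n^{-1/2}\mathcal Bv_j(x_i)$ and $Y_{ij}=n^{-1/2}\sum_l\alpha_{il}v_j(x_l)$. By the law of large numbers, for large $n$ all $2r$ singular values of $X$ are at least $s/2$ with probability at least $1/2$. Since $Y$ has rank at most $r$, the Eckart–Young theorem gives $\mathbb E\|X-Y\|_F^2\ge rs^2/8$.

The squared Frobenius norm is the average of $|(X-Y)a|^2$ over $a\in\{\pm1\}^{2r}$. So one fixed sign vector $a$ has $\mathbb E|(X-Y)a|^2\ge rs^2/8$. Take $v=\sum_ja_jv_j$. ∎

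*Proof of Theorem 4.2.* Work in a fixed coordinate cube in which $d\mu=p(y)\,dy$. Choose a nonzero smooth $\chi$ supported in the unit ball of $\mathbb R^m$, with $|\chi|\le\min p$ and with vanishing moments up to order $m+3$.

In this proof, let $h=c_2r^{-1/m}$, and let $y_1,\dots,y_{2r}$ be points of a lattice of spacing $\Lambda h$. We choose $\Lambda\ge4$ large and then $c_2$ small, so that the balls of radius $h$ about these points fit in the cube. Put

$$v_j(y)=\frac{\chi((y-y_j)/h)}{p(y)},\qquad H_{jl}=\iint v_j(x)k(x,y)v_l(y)\,d\mu(x)\,d\mu(y).$$

The supports are disjoint, so $\sum_j|v_j|\le1$.

*Diagonal entries.* Use the decomposition of Lemma A.5. The smooth part $K/2$ contributes $\mathcal O(h^{3m+4})$, because the moments of $\chi$ vanish. For $|s|,|s'|\le1$ we have

$$\sigma(y_j+hs,y_j+hs')=h^2\mathsf Q_j(s-s')+\mathcal O(h^3),$$

where $\mathsf Q_j$ lies in a fixed compact set of positive definite quadratic forms. Therefore

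$$H_{jj}=h^{2m+3}\Big(b(y_j,y_j)\iint\chi(s)\chi(s')\,\mathsf Q_j(s-s')^{3/2}\,ds\,ds'+\mathcal O(h)\Big).$$

The generalized Fourier transform of $|s|^3$ on $\mathbb R^m$ is a positive multiple of $|\xi|^{-m-3}$, when tested against Schwartz functions that vanish to fourth order at the origin ([22], Chapter 8). The function $|\hat\chi|^2$ is of this kind. After a linear change of variables, the double integral is thus strictly positive, and uniformly so by compactness. Hence $H_{jj}\ge ch^{2m+3}$ for small $h$.

*Off-diagonal entries.* Subtract from $k(\cdot,y)$ its Taylor polynomial of degree $m+3$ at $y_j$. By (9),

$$|H_{jl}|\le Ch^{3m+4}|y_j-y_l|^{-m-1},\qquad\text{so}\qquad\sum_{l\ne j}|H_{jl}|\le C\Lambda^{-m-1}h^{2m+3}.$$

For large $\Lambda$, diagonal dominance gives $H\succeq ch^{2m+3}I$.

*Conclusion.* Let $v=\sum_ja_jv_j$, so that $\|v\|_{L^2(\mu)}\le Ch^{m/2}|a|$. The denominator of $\mathcal A$ is bounded, so

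$$ch^{2m+3}|a|^2\le a^\top Ha\le C\|v\|_{L^2(\mu)}\|\mathcal Av\|_{L^2(\mu)} .$$

Lemma A.10 applies with $s=ch^{3m/2+3}$, and $s\sqrt r\asymp r^{-1-3/m}$. ∎

### A.3 Proof of Theorem 4.3

Work on $\Omega_n$. Outside it, any isotropic $R$ will do. Let $J=\min\{\lfloor r/4\rfloor,n\}$, and let $\Pi$ be the orthogonal projection onto $J$ eigenvectors of $L_n$ with the smallest eigenvalues. Put $g=F(I-\Pi)\gamma$ with $\gamma\sim N(0,I_n)$.

*The remainder is small.* Let $F'=\sqrt n\,e^{-tL_n/2}$. Its rows are bounded, by Proposition A.2(b) for the filter $e^{-t\lambda/2}$. Since $g=F'e^{-tL_n/2}(I-\Pi)\gamma$,

$$\varsigma^2:=\mathbb E\|g\|_\infty^2\le\frac Cn\sum_i|F_i'-\Pi F_i'|^2 .$$

By Eckart–Young, the range of $\Pi$ minimizes the mean squared distance to these rows among $J$-dimensional subspaces. This remains true after the isometry into $\mathcal H$. Comparing with the first $J$ coordinates of $\mathcal H$ and using Weyl's law, we get

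$$\varsigma^2\le C\delta^2+C\sup_x\sum_{l>J}e^{-t\lambda_l}\psi_l(x)^2\le C\big(\delta^2+e^{-cJ^{2/m}}\big).$$

*The leading part has a nonnegative factorization.* Identify $\ell^2$ with $L^2(\mu)$ through the basis $(\psi_l)$. Then $\Psi(x)$ is the kernel of $e^{-t\Delta}$ at $x$, which is bounded below by a positive constant.

Take $u_x=\Psi(x)$ and $U_i=\iota\Pi F_i$. By (W1),

$$\mathsf w(U_i-u_{x_i})\le\varsigma+C\delta\sqrt{\log n}\le\tau$$

when $n_0$ and $r_0$ are large. Proposition A.7 gives $\Phi^+\ge0$ with $\Phi^+(\Phi^+)^\top=F\Pi F$ and at most $2(J+P)\le r-1$ columns.

*The projection.* The matrix $F$ is invertible. Set

$$R=\big[\,F^{-1}\Phi^+,\ (I-\Pi)\gamma\,\big],$$

padded with zero columns. Then $\mathbb E_RRR^\top=\Pi+(I-\Pi)=I$ and $FR=[\Phi^+,g]$. Since $K_n=F\Pi F+\mathbb E\,gg^\top$,

$$e_{ij}=K_n(i,j)-\mathbb E[g_ig_j]+(g_i)_+(g_j)_+ .$$

Consequently,

$$\mathbb E_R\max_{i,j}|e_{ij}-K(x_i,x_j)|\le C\delta+2\varsigma^2\le C\big(\delta+e^{-cr^{2/m}}\big).$$

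The kernel $K$ of $e^{-2t\Delta}$ is strictly positive and integrates to one in each variable. So (17) and (18), with $K$ in place of $k$, give the upper bound.

*The lower bound.* Apply Lemma A.10 to $\mathcal B=e^{-2t\Delta}$ and $v_j=\psi_j/\sum_{l\le2r}\|\psi_l\|_\infty$. Here $s\ge c\,r^{-a-1}e^{-2t\lambda_{2r}}\ge e^{-Cr^{2/m}}$. ∎

## B Algorithm

**Algorithm 1** (Nonnegative spectral embedding). *Input:* the weighted graph, a routine that applies $f(L_n)$, and the width $r$.

1. Choose the $J$ landmarks by farthest-point traversal, and record the sets $Z(i)$.
2. Compute the columns of $K_n=nf(L_n)^2$ indexed by the landmarks.
3. Obtain $Q$ from (2) and $G$ from (1). Set $V=QG^{1/2}$.
4. Find a family satisfying (14) by the bounded search in Step 2 of Proposition A.7. Form the columns $b_p$ and the remainder factor $A$.
5. Draw random orthogonal matrices $O$ until the columns of $AO$ satisfy (15).
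6. Return the columns (16), padded with zeros to width $r$.
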